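\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ERPV}{\mathrm{ERPV}}
\newcommand{\AAIMM}{\textnormal{\textsf{AAIMM}}}
\newcommand{\Sel}{\textnormal{\textsf{NodeEdgeSelection}}}

\title{A Simple Analysis of Adversarial Attack Algorithms\\ on Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \AAIMM{} algorithm of Sun, Rui and Chen, which deletes nodes and edges to reduce the spread of a seed set under the linear threshold model. We give a short, self-contained proof of its $1/2-\eps$ approximation ratio and its expected running time. The proof uses neither an estimate of the optimum nor a concentration bound for any influence estimate. Markov's inequality and a union bound show that a greedy solution covering many sampled paths is unlikely to be bad, whatever rule stopped the sampling. The output of \AAIMM{} covers that many paths in every execution. We also identify the boundary cases in which the published statement is false, and handle them with a shorter algorithm.
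\end{abstract}

\section{Introduction}

Influence maximization asks for a few seeds from which a cascade reaches many users of a social network~\cite{KKT}. When the cascade is a rumor or a disease, the seeds are given and one wants to contain it. Sun, Rui and Chen~\cite{SRC} formalize this as the problem of adversarial attacks on influence maximization (AdvIM): delete at most $q_N$ non-seed nodes and $q_E$ edges so that the spread of a seed set $S$ drops as much as possible.

Their main theorem \cite[Theorem~1]{SRC} concerns the framework \AAIMM{}, which samples random paths from $S$ and covers them greedily. It asserts a ratio of $1/2-\eps$ with probability at least $1-n^{-\ell}$, in expected time
\begin{equation}\label{eq:time}
O\left(\frac{(q_N\log n^-+q_E\log m+\ell\log n^-)\,\sigma^-(S)}{\OPT\cdot\eps^2}\cdot\ERPV\right).
\end{equation}
Here the graph has $n$ nodes, $n^-$ non-seed nodes and $m$ edges, $\sigma^-(S)$ is the expected number of activated non-seeds, $\OPT$ is the largest possible drop, and $\ERPV$ is the mean time to sample a path.

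The proof in~\cite{SRC} invokes the whole analysis of the IMM algorithm~\cite{IMM}. That analysis derives a sufficient sample size in terms of $\OPT$ from two tail bounds. It then proves that the algorithm's estimate of $\OPT$ is rarely too large, and that its reciprocal has small expectation. Since the resulting sample size is random, a further union bound over sample sizes is added~\cite{Chen}.

We avoid these steps by comparing the output directly with an optimal set. The greedy set covers at least as many sampled paths as the optimal set covers \emph{among the remaining ones}. For a bad set, paths of the second kind are the more likely, by odds of at least $1+2\eps$ to $1-2\eps$. So a bad set is selected only if the unlikely side of a biased coin is not behind. This is improbable once that side has come up many times.

Our contributions are:
(a) a lemma based on this observation, valid for every stopping rule, which reduces the approximation guarantee to a deterministic count;
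(b) a running time analysis based on the mean of a single waiting time; and
(c) examples showing that the published statement needs three provisos on its parameters, together with a shorter algorithm that needs none of them.

\paragraph{Related Work.}
Reverse influence sampling is due to Borgs et al.~\cite{BBCL}. The reduction of spread interdiction to covering paths (Lemma~\ref{lem:path}) is in~\cite{SRC} and, for nodes or edges alone, in earlier work of Nguyen et al.~\cite{HSAW}. Lemma~\ref{lem:greedy} is a well-known form of the exchange argument of Fisher, Nemhauser and Wolsey~\cite{FNW}. We reprove both. Huang et al.~\cite{Huang} obtain the better ratio $1-1/e-\eps$ under matroid constraints, with a more involved selection procedure.

The closest idea to ours is to sample until a success count reaches a threshold. Dagum et al.~\cite{DKLR} analyze this rule for estimating one mean, and the BCT algorithm~\cite{BCT} applies it to the coverage of the greedy solution. Other methods validate the solution on a second sample~\cite{HSAW,OPIM,XChen}, or fix the sample size in an independent phase~\cite{Zhang}. To our knowledge, these analyses all go through tail bounds for the estimates and a sufficient sample size that depends on the unknown optimum or mean. Our Lemma~\ref{lem:stop} instead uses a likelihood-ratio product, the classical device of Ville~\cite{Ville} and Wald~\cite{Wald}. What we add is its combination with the greedy exchange inequality, and the resulting analysis of \AAIMM{}.

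\section{Model and Problem Definition}

\paragraph{Diffusion Model.}
Let $G=(V,E,w)$ be a directed graph with nonnegative edge weights, where the weights entering each node sum to at most $1$. In a random \emph{live-edge graph} $L$, each node $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w(u,v)$. The influence spread $\sigma(S,G)$ in the linear threshold model equals the expected number of nodes reachable from $S$ in $L$~\cite{KKT}, and we take this as its definition. Write $n=|V|$, $m=|E|$, $n^-=n-|S|$ and $\sigma^-(S)=\sigma(S,G)-|S|$.

\paragraph{Adversarial Attacks.}
An \emph{attack set} is a subset $A$ of $(V\setminus S)\cup E$. It is \emph{feasible} if it has at most $q_N$ nodes and at most $q_E$ edges, where $q_N\le n^-$ and $q_E\le m$.

\begin{definition}[AdvIM~\cite{SRC}]
The influence reduction of $A$ is $\rho_S(A)=\sigma(S,G)-\sigma(S,G\setminus A)$. The task is to maximize $\rho_S$ over feasible sets.
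\end{definition}

Fix a maximizer $A^*$ and put $\OPT=\rho_S(A^*)$. To exclude trivial or undefined cases, we assume throughout that $\OPT>0$, that $n^-,m\ge2$, and that $0<\eps<1/2$.

\section{Simple Analysis for AdvIM}

Section~\ref{sec:alg} recalls the algorithm and two combinatorial facts. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:disc} treats the boundary cases.

\subsection{Algorithm Framework \AAIMM}\label{sec:alg}

Choose a root uniformly from $V\setminus S$, and follow live edges backwards until the walk reaches a seed, gets stuck, or repeats a node. If it reaches a seed, it is a \emph{valid reverse-reachable (VRR) path}. Let $\cP^S$ be the law of the walk conditioned on being valid. The framework takes any sampler that produces independent paths from $\cP^S$ in mean time $\ERPV$ each, for example by rejection. We say that $A$ \emph{covers} a path if it contains one of its nodes or edges.

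\begin{lemma}\label{lem:path}
For every attack set $A$, we have $\Pr_{P\sim\cP^S}\{A\text{ covers }P\}=\rho_S(A)/\sigma^-(S)$.
\end{lemma}
\begin{proof}
Each node has at most one incoming live edge. So the root is reachable from $S$ in $L$ exactly when its walk is valid, and it stays reachable in $L\setminus A$ exactly when, in addition, $A$ does not cover the walk. Since $L\setminus A$ is distributed as a live-edge graph of $G\setminus A$, we get $\sigma^-(S)=n^-\Pr\{\text{valid}\}$ and $\rho_S(A)=n^-\Pr\{\text{valid and covered by }A\}$. Divide.
\end{proof}

In particular, $A^*$ covers a VRR path with probability $\mu=\OPT/\sigma^-(S)$.

For a list $\cR$ of paths, let $C_\cR(A)$ be the number that $A$ covers. The greedy procedure $\Sel(\cR)$ starts from the empty set. Among the new elements whose budget is not used up, it repeatedly adds one of largest \emph{gain}, that is, largest increase in $C_\cR$. It ends with exactly $q_N$ nodes and $q_E$ edges, so it has at most
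\[
N=\binom{n^-}{q_N}\binom{m}{q_E}
\]
possible outputs.

\begin{lemma}\label{lem:greedy}
Let $A=\Sel(\cR)$ and let $A'$ be feasible. At most $C_\cR(A)$ paths of $\cR$ are covered by $A'$ and not by $A$. In particular, $C_\cR(A)\ge C_\cR(A')/2$.
\end{lemma}
\begin{proof}
Match the elements $x\in A'\setminus A$ to distinct elements $\pi(x)\in A$, nodes to nodes and edges to edges. When $\pi(x)$ was chosen, $x$ was also available. Hence the gain of $\pi(x)$ was at least the number of paths through $x$ that $A$ leaves uncovered. Sum over $x$, and note that the gains of all elements of $A$ add up to $C_\cR(A)$.
\end{proof}

Algorithm~\ref{alg:main} is \AAIMM{}, with the parameters of~\cite{SRC}:
\begin{align*}
\eps'&=\sqrt2\,\eps,\qquad \ell'=\ell+\gamma+\ln2/\ln n^-,\\
a&=(2+\tfrac23\eps')\,(\ln N+\ell'\ln n^-+\ln\log_2n^-)/\eps'^2,\\
\lambda^*&=2n(\alpha/2+\beta)^2/\eps^2,\qquad
\alpha=\sqrt{\ell'\ln n+\ln2},\qquad \beta=\sqrt{(\ln N+\alpha^2)/2}.
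\end{align*}
Our $\ell'$ is the updated value of $\ell$ there, and our $a2^i$ is the sample size $\theta_i$ there. In~\cite{SRC}, $\gamma$ is chosen so that $n^\gamma\ge\lceil\lambda^*\rceil$, with $\lambda^*$ evaluated before the update. We allow any $\gamma\ge0$. The only lower bounds we need are
\begin{equation}\label{eq:par}
a\ge\frac{\ln N+\ell'\ln n^-}{\eps^2}\ge1,
\qquad
\lambda^*\ge\frac{2n\beta^2}{\eps^2}\ge n\cdot\frac{\ln N+\ell'\ln n}{\eps^2}.
\end{equation}

\begin{algorithm}[t]
\caption{\AAIMM{}~\cite{SRC}}\label{alg:main}
$\cR\leftarrow\emptyset$; $LB\leftarrow1$\;
\For{$i=1$ \KwTo $\lfloor\log_2(n-1)\rfloor$}{
  add VRR paths to $\cR$ until $|\cR|\ge a2^i$\;
  $A_i\leftarrow\Sel(\cR)$\;
  \If{$C_\cR(A_i)\ge(1+\eps')\,2^{-i}|\cR|$}{
    $LB\leftarrow n^-C_\cR(A_i)/((1+\eps')|\cR|)$\;
    \textbf{break}\tcp*{round $i$ passes}
  }
}
add VRR paths to $\cR$ until $|\cR|>\lambda^*/LB$\;
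\Return $A^o=\Sel(\cR)$\;
\end{algorithm}

\subsection{Approximation Ratio and Running Time}\label{sec:main}

Call an attack set $A$ \emph{bad} if $\rho_S(A)<(1/2-\eps)\OPT$. The next lemma is the only probability estimate in the proof of the approximation ratio.

\begin{lemma}\label{lem:stop}
Suppose a procedure draws VRR paths one at a time, decides from the paths seen so far whether to continue, and stops almost surely. Let $\cR$ be its final list and $A^o=\Sel(\cR)$. For every $K>0$,
\[
\Pr\{A^o\text{ is bad and }C_\cR(A^o)\ge K\}\le Ne^{-4\eps^2K}.
\]
\end{lemma}
\begin{proof}
Fix a bad set $A$, and give each path $P$ the factor
\[
X(P)=\begin{cases}
1/(1-2\eps)&\text{if $A$ covers $P$},\\
1/(1+2\eps)&\text{if $A^*$ covers $P$ and $A$ does not},\\
1&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:path}, the first case has probability $p\le(1/2-\eps)\mu$, and the second has probability $p'\ge\mu-p\ge(1/2+\eps)\mu$. Therefore
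\[
\E[X(P)]=1+\frac{\eps p}{1/2-\eps}-\frac{\eps p'}{1/2+\eps}\le1+\eps\mu-\eps\mu=1.
\]
Let $M$ be the product of the factors of all paths in $\cR$, and let $M_t$ be the product over its first $\min(t,|\cR|)$ paths. Whether the $t$-th path is drawn is decided before it is seen, so $\E[M_t]\le\E[M_{t-1}]\le\dots\le1$. By Fatou's lemma, $\E[M]\le1$.

Suppose $A^o=A$ and $h=C_\cR(A)\ge K$. Then the first case occurred $h$ times, and by Lemma~\ref{lem:greedy} the second occurred at most $h$ times. Hence
\[
M\ge(1-2\eps)^{-h}(1+2\eps)^{-h}=(1-4\eps^2)^{-h}\ge e^{4\eps^2K}.
\]
By Markov's inequality this has probability at most $e^{-4\eps^2K}$. Sum over the at most $N$ bad outputs.
\end{proof}

It remains to count the paths covered by the output of \AAIMM{}. It does not matter whether $LB$ is really a lower bound on anything.

\begin{lemma}\label{lem:count}
Let $q_N\ge1$ and $K=(\ln N+\ell'\ln n)/(4\eps^2)$. Every execution of \AAIMM{} ends with $C_\cR(A^o)\ge K$.
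\end{lemma}
\begin{proof}
By Lemma~\ref{lem:greedy}, it suffices to find a feasible set covering at least $2K$ paths of the final list.

If $LB\le n/n^-$, then $|\cR|>\lambda^*/LB\ge4Kn^-$ by~\eqref{eq:par}. So a single non-seed node is the root of at least $4K$ paths.

Otherwise $LB>n/n^-\ge1$, so some round $i$ passed, and $A_i$ covers at least $2^{-i}\cdot a2^i=a$ paths. Also $n^-\ge LB>n/n^-$, so $\ln n^->\frac12\ln n$, and \eqref{eq:par} gives $a\ge2K$.
\end{proof}

We turn to the running time, which as in~\cite{SRC} excludes the initial setup of the graph. The usual implementation of \Sel{} takes time linear in the total length of the paths. It keeps the elements that occur in $\cR$ in buckets by gain, each with the list of its paths. When a path is first covered, its elements move down one bucket, so the pointer to the top bucket only descends. Elements whose budget is used up are discarded when met. Filling the budgets with elements of gain zero is needed only in the last call, and costs $O(q_N+q_E)$.

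\begin{lemma}\label{lem:time}
Let $b=\lambda^*/n^-$. In expectation, \AAIMM{} draws $O((a+b)/\mu)$ paths and takes time $O((a+b)\,\ERPV/\mu+q_N+q_E)$.
\end{lemma}
\begin{proof}
Let the algorithm read from an infinite sequence $P_1,P_2,\dots$ of independent VRR paths. Let $T$ be the position of the $\lceil8a\rceil$-th path covered by $A^*$, so that $\E[T]=\lceil8a\rceil/\mu$.

\emph{Number of paths.} Round $i$ has $|\cR|=\lceil a2^i\rceil\le a2^{i+1}$, so its threshold is at most $4a$. By Lemma~\ref{lem:greedy}, it passes if $|\cR|\ge T$. Hence the number $J\ge0$ of failed rounds satisfies $a2^J\le T$. Moreover $LB\ge n^-/2^{J+1}$, because either round $J+1$ passes, or the loop runs out with $LB=1$ and $2^{J+1}\ge n$. So at the end
\[
|\cR|\le\max\{\lceil a2^{J+1}\rceil,\ b2^{J+1}+1\}\le BT,\qquad\text{where }B=2+2b/a,
\]
and $B\,\E[T]=O((a+b)/\mu)$.

\emph{Time.} Let $c_j$ be the time to generate $P_j$, which is at least its length. Generating the first $t$ paths, or selecting on them, costs $O(c_1+\dots+c_t)$. Round the size $t$ of each selection call up to a power of two. Different rounds give different powers, and there is one final call. So, apart from the $O(q_N+q_E)$ term, the total time is $O(W)$ with
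\[
W=\sum_{r\ge0}\ \sum_{j\le2^r}c_j\,\I\{2^r\le2BT\}.
\]
Define $T_j$ like $T$, but for the sequence with $P_j$ removed. Then $T_j$ is independent of $c_j$, has the same law as $T$, and satisfies $T\le T_j+1\le2T_j$. Therefore
\[
\E[W]\le\ERPV\cdot\sum_{r\ge0}2^r\Pr\{2^r\le4BT\}\le\ERPV\cdot8B\,\E[T].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $q_N\ge1$, $\ell>0$ and $\gamma\ge0$. With probability at least $1-n^{-\ell}$, \AAIMM{} returns a set with $\rho_S(A^o)\ge(1/2-\eps)\,\rho_S(A^*)$. Its expected running time is
\[
O\left(\frac{n}{n^-}\cdot\frac{(q_N\log n^-+q_E\log m+(1+\ell+\gamma)\log n)\,\sigma^-(S)}{\OPT\cdot\eps^2}\cdot\ERPV\right).
\]
This is the bound~\eqref{eq:time} when $n=O(n^-)$ and $\gamma=O(1+\ell)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:stop} and~\ref{lem:count}, the output is bad with probability at most $Ne^{-4\eps^2K}=n^{-\ell'}\le n^{-\ell}/2$. The time bound is Lemma~\ref{lem:time}, since $\mu=\OPT/\sigma^-(S)$,
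\[
a+b=O\left(\frac{n}{n^-}\cdot\frac{\ln N+(1+\ell+\gamma)\ln n}{\eps^2}\right),
\]
and $\ln N\le q_N\ln n^-+q_E\ln m$.
\end{proof}

Success has probability at least $1/2$, so the time bound also holds conditionally on success.

\subsection{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} has three provisos that are not stated in~\cite{SRC}. None of them can simply be dropped for the published algorithm.

\paragraph{The conditions on $n^-$ and $\gamma$.}
These affect only the running time. The first holds if, say, at most half of the nodes are seeds. The second holds for the least $\gamma$ allowed in~\cite{SRC} whenever $\eps\ge n^{-O(1)}$, and it holds for every $\eps$ if one takes $\gamma=0$.

Since $LB\le n^-$, by~\eqref{eq:par} the algorithm always draws at least $(n/n^-)(\ell+\gamma)\eps^{-2}\ln n$ paths. Adding isolated seeds makes this number arbitrarily large and leaves~\eqref{eq:time} unchanged. With the $\gamma$ of~\cite{SRC}, a fixed graph and $\eps\to0$, the number is $\Omega(\eps^{-2}\log(1/\eps))$, which also exceeds~\eqref{eq:time}.

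\paragraph{The condition $q_N\ge1$.}
Take $k$ seeds, $k$ non-seeds, and all $k^2$ edges from the former to the latter. Give one edge $e^*$ weight $5/(k+4)$ and every other edge weight $1/(k+4)$. Let $q_N=0$, $q_E=1$, $\eps=1/4$, $\ell=1$ and $\gamma=O(1)$. Every output other than $\{e^*\}$ has ratio $1/5$ and is bad. Here $LB\ge1/2$ always, so \AAIMM{} draws $O(k\log k)$ paths. Each contains $e^*$ with probability $5/(k^2+4)$. Thus, with probability tending to $1$, the algorithm never sees $e^*$ and returns a bad set.

\medskip
In all three cases the remedy is to remove parts of the algorithm.

\begin{corollary}
In Algorithm~\ref{alg:main}, set $a=(\ln N+\ell\ln n+1)/(4\eps^2)$, drop the upper limit of the loop, and return $A_i$ as soon as round $i$ passes. For all budgets, including $q_N=0$, the output has ratio at least $1/2-\eps$ with probability at least $1-n^{-\ell}$. The expected running time is~\eqref{eq:time} with $\ell\log n$ in place of $\ell\log n^-$.
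\end{corollary}
\begin{proof}
Since $a\ge1$, the proof of Lemma~\ref{lem:time} applies with $b=0$, omitting the step about $LB$. It gives almost sure termination and the time bound. The output covers at least $a$ paths, so Lemma~\ref{lem:stop} applies with $K=a$.
\end{proof}

\section{Conclusion}

The approximation guarantee of \AAIMM{} follows from the greedy exchange inequality, Markov's inequality and a deterministic count, and its running time follows from one waiting time. The proof also shows that the estimate $LB$, the second sampling stage and the correction $\gamma$ are unnecessary. Lemma~\ref{lem:stop} is tailored to the ratio $1/2$. We have not addressed Chen's question~\cite{Chen} of whether IMM attains $1-1/e-\eps$ without any correction, and an equally direct argument for that ratio would be a natural next step.

\end{document}
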